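# Taylor Representation of $(n,\alpha)$-point-based Approximations on Finite-dimensional Domains

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $\Omega$ be a compact convex subset of a finite-dimensional normed space $X$, let $f$ be a Lipschitz map from $\Omega$ into a Banach space $Y$, and let $0<\alpha\le1$. The standard $(n,\alpha)$-point-based approximations of $f$ are obtained by writing $f=g\circ h$, with $g$ smooth and $h$ Lipschitz, and replacing $g$ by a Taylor polynomial. We ask whether there are any others. When $Y$ is a Hilbert space, we prove that every $(n,\alpha)$-point-based approximation comes from linearizing a $C^{1,\alpha}$ map on a suitable Banach space. The extended Newton-type method is then isometrically conjugate to the Gauss–Newton-type method for a smooth generalized equation. For the same targets, the approximation comes from the Taylor polynomial of degree $n$ of a $C^{n,\alpha}$ map if and only if it satisfies an explicit four-point inequality. For $Y=L_p$ with $1\le p<\infty$, this characterization holds if $p\ge n+\alpha$ or $p$ is an even integer, and fails if $p<\min\{2,n+\alpha\}$. The latter threshold is exact when $n=1$ or $\dim X=1$.

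## 1. Introduction

Variational inequalities, complementarity problems and constraint systems can all be written as a generalized equation in the sense of Robinson [1],
$$0\in f(x)+F(x).\tag{1}$$
Here $X$ and $Y$ are Banach spaces, $f:\Omega\subseteq X\to Y$ is a function, and $F:X\rightrightarrows Y$ has closed graph. For smooth $f$, Josephy [2] solved (1) by linearizing $f$ and keeping $F$ unchanged.

For nonsmooth $f$, Robinson [3] replaced the linearization by a function $A(u,v)$ subject to two axioms, called a point-based approximation. Dontchev [4] applied this idea to (1). Geoffroy and Piétrus [5] introduced its higher-order Hölder version, the $(n,\alpha)$-point-based approximation, or $(n,\alpha)$-PBA. Related schemes are surveyed in [6].

Rashid [7] and Khaton and Rashid [8] studied the *extended Newton-type method*. It fixes $\eta\ge1$ and puts $x_{k+1}=x_k+d_k$, where
$$d_k\in\mathcal M(x_k):=\{d:\ x_k+d\in\Omega,\ 0\in A(x_k,x_k+d)+F(x_k+d)\},\qquad \|d_k\|\le\eta\operatorname{dist}(0,\mathcal M(x_k)).\tag{2}$$
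When $A$ is an ordinary linearization, this is the Gauss–Newton-type method of Rashid et al. [9].

Khaton and Rashid [8, Section 4] illustrate the axioms with Taylor polynomials of degrees one and two, and with normal maps. Applied to smooth data, all three constructions have the form
$$A(u,v)=\sum_{j=0}^n\frac1{j!}D^jg(h(u))\,[h(v)-h(u)]^j,\qquad f=g\circ h,\tag{3}$$
with $g$ smooth and $h$ Lipschitz. For the normal map of a smooth function $\phi$ and a convex set $C$ with projector $\Pi_C$, take $h(x)=(\Pi_Cx,\,x-\Pi_Cx)$ and $g(y,w)=\phi(y)+w$. For $n=1$ such composite approximations are classical; see [3] and [10, Chapter 7].

This suggests a converse question, which we have not found in the literature: *is every $(n,\alpha)$-PBA of the form (3)?* For Lipschitz $f$ on a compact convex set in finite dimensions, and $0<\alpha\le1$, we obtain the following answers.

- If $Y$ has a $C^{1,\alpha}$ bump function in the sense of Definition 3, every $(n,\alpha)$-PBA has the form (3) with degree one (Theorem 1). This includes all finite-dimensional spaces and Hilbert spaces.
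- For Hilbert targets, a representation of degree $n$ with $g\in C^{n,\alpha}$ exists exactly when the four-point inequality $(\mathrm b_n)$ below holds (Theorem 2). For $n\ge2$ this inequality does not follow from the axioms.
- For $Y=L_p$, the same characterization holds if $p\ge n+\alpha$, if $p$ is an even integer, or if $p\ge2$ and $\dim X=1$. It fails if $p<\min\{2,n+\alpha\}$, whatever intermediate space and inner map are allowed (Theorem 3).

The positive results use an extension lemma in the tradition of Whitney [11]. Wells [12] and Azagra et al. [13] extended Hölder-smooth jets in Hilbert or superreflexive spaces. Lee and Naor [14] extended Lipschitz maps from doubling sets, and Bruè et al. [15] extended scalar $C^1$ jets from doubling subsets of spaces with a $C^1$ norm. We need vector-valued jets of every order, and our intermediate space cannot in general be superreflexive (Proposition 1). We therefore prove the required lemma in full. The negative result uses averaging over signs, an idea from the theory of smooth functions on $\ell_p$ going back to Kurzweil [16] and Bonic and Frampton [17].

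Section 2 contains definitions and preliminary facts. Section 3 proves the representation theorems, and Section 4 applies them to the method (2). Section 5 gives the counterexamples, and Section 6 records the cases that remain open.

## 2. Preliminaries

All spaces are real, $n\ge1$ is an integer, and $0<\alpha\le1$. The closed ball with center $z$ and radius $r$ is $\mathbb B_r(z)$. The symbol $L_p$ stands for either $\ell_p$ or $L_p(0,1)$, with $1\le p<\infty$.

We write $[\phi]_\alpha$ for the $\alpha$-Hölder seminorm, and $[\phi]_{\alpha,B}$ for the seminorm on a set $B$. The class $C^{n,\alpha}(U,Y)$ consists of the $n$ times Fréchet differentiable maps $g:U\to Y$ with $[D^ng]_\alpha<\infty$. The Taylor polynomial of degree $n$ of $g$ at $z$ is $T_z^ng$. If $U$ is convex, Taylor's formula gives
$$\|D^j(T^n_{z'}g-T^n_zg)(z)\|\le[D^ng]_\alpha\|z'-z\|^{n+\alpha-j},\qquad0\le j\le n.\tag{4}$$
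For a function of two variables, put
$$\square A(u,u';v,v')=A(u',v')-A(u',v)-A(u,v')+A(u,v).$$

**Definition 1** ([5, 8]). A map $A:\Omega\times\Omega\to Y$ is an *$(n,\alpha)$-PBA* of $f$ if there is $\kappa>0$ such that, for all $u,u',v,v'\in\Omega$,

(a) $\|A(u,v)-f(v)\|\le\kappa\|u-v\|^{n+\alpha}/\prod_{i=1}^n(\alpha+i)$;

(b) $\|\square A(u,u';v,v')\|\le\kappa\|u-u'\|^\alpha\|v-v'\|$.

We also consider the condition that, for some $\kappa$,
$$\|\square A(u,u';v,v')\|\le\kappa\|u-u'\|^\alpha\|v-v'\|\,\big(\operatorname{diam}\{u,u',v,v'\}\big)^{n-1}.\tag{$\mathrm b_n$}$$
It coincides with (b) for $n=1$, and implies (b) on bounded sets. We put $E(u,v)=A(u,v)-f(v)$, so that $E(u,u)=0$ and $\square E=\square A$.

**Remark 1.** Nothing is lost by assuming $\alpha\le1$. If $\alpha>1$ and $\Omega$ is convex, then (b) forces $\square E=0$. Hence $E(u,v)=c(v)-c(u)$ for some function $c$, and (a) forces $E=0$.

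**Definition 2.** We call $A$ an *$(n,\alpha)$-Taylor model* on $\Omega$ if (3) holds for some Banach space $Z$, Lipschitz map $h:\Omega\to Z$, open convex set $U\supseteq h(\Omega)$ and $g\in C^{n,\alpha}(U,Y)$.

**Definition 3.** A Banach space $V$ is *$(n,\alpha)$-smooth* if, for some equivalent norm, there is a function $\sigma:V\to[0,1]$ of class $C^{n,\alpha}$ that equals $1$ on $\mathbb B_1(0)$ and vanishes outside $\mathbb B_2(0)$.

Hilbert spaces have this property. So do $L_p$ and its closed subspaces when $p\ge n+\alpha$ or $p$ is an even integer, because $\|\cdot\|_p^p$ is then of class $C^{n,\alpha}$ on bounded sets; see [17] and [18, Chapter V].

The next lemma is the universal property of the Lipschitz-free space [19, Chapter 3].

**Lemma 1.** *For every metric space $\Omega$ there are a Banach space $\mathcal F(\Omega)$ and an isometric embedding $h:\Omega\to\mathcal F(\Omega)$ with the following property. For each Lipschitz map $\phi$ from $\Omega$ into a Banach space $V$, there is a unique continuous affine map $\widehat\phi:\mathcal F(\Omega)\to V$ with $\widehat\phi\circ h=\phi$. Moreover, $\|D\widehat\phi\|=\operatorname{Lip}\phi$.*

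**Lemma 2.** *Suppose that (a) and $(\mathrm b_n)$ hold with constant $\kappa$. If $\operatorname{diam}\{u,u',v,v'\}\le\Delta$, then*
$$\|E(u,v')-E(u,v)\|\le2\kappa\Delta^{n-1+\alpha}\|v-v'\|,\qquad\|E(u',v)-E(u,v)\|\le2\kappa\Delta^n\|u-u'\|^\alpha.$$

*Proof.* The two differences equal $\square E(v,u;v,v')+E(v,v')$ and $\square E(u,u';u,v)+E(u',u)$, respectively. Apply $(\mathrm b_n)$ and (a). ∎

## 3. Representation Analysis

In this section and the next, $\dim X<\infty$ and $\Omega\subset X$ is compact and convex. The letter $C$ denotes constants that do not depend on the points or scales under consideration.

We begin with the extension lemma. Its cutoff functions do not localize in the norm of $Z$. They control only those linear images of a point on which the polynomials being glued differ.

**Lemma 3.** *Let $Y$ and $Z$ be Banach spaces, and let $V\neq\{0\}$ be $(n,\alpha)$-smooth. Let $S\subset Z$ be isometric to a nonempty bounded subset of $X$. For each $s\in S$, let $P_s:Z\to Y$ be a continuous polynomial of degree at most $n$. Suppose that, for all distinct $s,t\in S$,*
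$$P_s(z)-P_t(z)=R_{s,t}\big(\lambda_{s,t}(z-t)\big),\qquad\|D^jR_{s,t}(0)\|\le K\|s-t\|^{n+\alpha-j}\quad(0\le j\le n),\tag{5}$$
*where $\lambda_{s,t}:Z\to V$ is linear with norm at most $1$, and $R_{s,t}:V\to Y$ is a continuous polynomial of degree at most $n$. Then there is $g\in C^{n,\alpha}(Z,Y)$ such that $T^n_sg=P_s$ for all $s\in S$ and $[D^ng]_\alpha\le CK$. Here $C$ depends only on $\dim X$, $n$, $\alpha$ and $V$.*

*Proof.* After rescaling $\lambda_{s,t}$ and $R_{s,t}$, we may give $V$ the norm from Definition 3. For an open convex set $B$ and $\varepsilon>0$, define
$$|\phi|_{\varepsilon,B}=\sum_{j=0}^n\frac{\varepsilon^j}{j!}\Big(\sup_B\|D^j\phi\|+\varepsilon^\alpha[D^j\phi]_{\alpha,B}\Big).$$
By the Leibniz rule, this quantity is submultiplicative when one factor is scalar.

*Step 1: cutoff functions.* Fix $\varepsilon_0>\operatorname{diam}S$ and put $\varepsilon_k=16^{-k}\varepsilon_0$. Let $S_k$ be a maximal $\varepsilon_k$-separated subset of $S$. These sets are finite, and $S_0$ is a singleton. We regard their points as labelled by the level $k$. For $s\in S_{k+1}$, choose a parent $s^-\in S_k$ with $\|s-s^-\|\le\varepsilon_k$.

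For each pair of distinct points, the Hahn–Banach theorem gives a norm-one operator $\xi_{s,t}=\xi_{t,s}:Z\to V$ with $\|\xi_{s,t}(s-t)\|=\|s-t\|$. For $t\in S_k$, put
$$\Lambda(t)=\{\xi_{s,t},\ \lambda_{s,t}:\ s\in S_k\cup S_{k+1},\ 0<\|s-t\|\le300\varepsilon_k\}.$$
A volume estimate in $X$ shows that $\Lambda(t)$ has at most $C$ elements. Let $t_0,\dots,t_k=t$ be the chain of ancestors of $t$, and define
$$\varphi_t(z)=\prod_{j=0}^k\ \prod_{\lambda\in\Lambda(t_j)}\sigma\Big(\frac{\lambda(z-t)}{r_{j,k}}\Big),\qquad r_{j,k}=4\sqrt{\varepsilon_j\varepsilon_k}.$$
These functions have three properties.

(i) If $t\in S_k$, then $\varphi_t=1$ on $\mathbb B_{\varepsilon_k}(t)$ and $|\varphi_t|_{\varepsilon_k,Z}\le C$.

(ii) If $s\in S_{k+1}$ and $\varphi_s(z)\ne0$, then $\varphi_{s^-}=1$ on $\mathbb B_{\varepsilon_k}(z)$.

(iii) If $s,t\in S_k$ and $\varphi_s(z)\varphi_t(z)\ne0$ for some $z$, then $\|s-t\|\le16\varepsilon_k$.

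The first part of (i) follows from $r_{j,k}\ge4\varepsilon_k$. For the second, each of the at most $C$ factors with index $j$ has norm at most $1+C4^{(j-k)\alpha}$. The product of these numbers is bounded independently of $k$.

For (ii), let $\lambda$ occur in $\varphi_{s^-}$ with index $j$, and let $\|z'-z\|\le\varepsilon_k$. Since $\lambda$ also occurs in $\varphi_s$,
$$\|\lambda(z'-s^-)\|\le2r_{j,k+1}+2\varepsilon_k=\tfrac12r_{j,k}+2\varepsilon_k\le r_{j,k}.$$

We prove (iii) by induction, the case $k=0$ being trivial. By (ii) and the induction hypothesis, $\|s^--t^-\|\le16\varepsilon_{k-1}$. Thus $\|s-t\|\le18\varepsilon_{k-1}=288\varepsilon_k$. If $s\neq t$, it follows that $\xi_{s,t}\in\Lambda(s)\cap\Lambda(t)$, and hence
$$\|s-t\|\le\|\xi_{s,t}(z-s)\|+\|\xi_{s,t}(z-t)\|\le4r_{k,k}=16\varepsilon_k.$$

*Step 2: gluing.* Order each $S_k$, and put
$$\psi_s=\varphi_s\prod_{s'\in S_k,\ s'<s}(1-\varphi_{s'}),\qquad\chi_k=\sum_{s\in S_k}\psi_s=1-\prod_{s\in S_k}(1-\varphi_s).$$
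Let $g_0$ be the polynomial attached to the point of $S_0$, and define
$$g_k=(1-\chi_k)g_{k-1}+\sum_{s\in S_k}\psi_sP_s.$$

Let $m\ge1$ and let $B$ be an open ball of diameter at most $\varepsilon_{m-1}$. Call $s$ *active* if $\varphi_s\not\equiv0$ on $B$. We claim that, if $t$ is the parent of an active point of $S_m$, then
$$|g_{m-1}-P_t|_{\varepsilon_m,B}+|g_m-P_t|_{\varepsilon_m,B}\le CK\varepsilon_m^{n+\alpha}.\tag{6}$$
By (ii), $\varphi_t=1$ on $B$, so $\chi_{m-1}=1$ there. Therefore, on $B$,
$$g_{m-1}-P_t=\sum_{s\in S_{m-1}}\psi_s(P_s-P_t),$$
$$g_m-P_t=(1-\chi_m)(g_{m-1}-P_t)+\sum_{s\in S_m}\psi_s(P_s-P_t).$$
By (ii) and (iii), every active $s\in S_{m-1}\cup S_m$ lies within $17\varepsilon_{m-1}$ of $t$. So there are at most $C$ such points, and (i) gives $|\psi_s|_{\varepsilon_m,B}\le C$.

For such a point $s$, either $P_s=P_t$ or $\lambda_{s,t}\in\Lambda(t)$. In the latter case $\|\lambda_{s,t}(z-t)\|\le8\varepsilon_{m-1}$ on $B$, because $\varphi_t\neq0$ there. Then (5) gives $\|D^j(P_s-P_t)\|\le CK\varepsilon_m^{n+\alpha-j}$ on $B$ for $j\le n$. Since $D^{n+1}(P_s-P_t)=0$, the mean value inequality yields $|P_s-P_t|_{\varepsilon_m,B}\le CK\varepsilon_m^{n+\alpha}$. This proves (6).

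*Step 3: passage to the limit.* If no point of $S_m$ is active, then $g_m=g_{m-1}$ on $B$. Together with (6), this gives
$$\sup_Z\|D^j(g_m-g_{m-1})\|\le CK\varepsilon_m^{n+\alpha-j},\qquad0\le j\le n.$$
Hence $g=\lim g_m$ is of class $C^n$, and $\|D^ng-D^ng_k\|\le CK\varepsilon_k^\alpha$ on $Z$.

Since $D^ng_0$ is constant, the required Hölder estimate follows when $\|z-z'\|>\varepsilon_1$. Suppose that $\varepsilon_{k+1}<\|z-z'\|\le\varepsilon_k$ with $k\ge1$, and let $B$ be the open ball of radius $2\varepsilon_k$ about $z$. On $B$, either $g_k=g_0$, or $g_k=g_m$ for the largest $m\in\{1,\dots,k\}$ such that $S_m$ has an active point. In both cases $[D^ng_k]_{\alpha,B}\le CK$, by (6). Thus $\|D^ng(z)-D^ng(z')\|\le CK\|z-z'\|^\alpha$.

Finally, let $x\in S$. Choose $s\in S_m$ within $\varepsilon_m$ of $x$, and put $t=s^-$. Then $\varphi_s(x)=1$ and $\|t-x\|\le17\varepsilon_m$. By (5) and (6), $\|D^j(g_m-P_x)(x)\|\le CK\varepsilon_m^{n+\alpha-j}$ for $j\le n$. Letting $m\to\infty$ gives $T_x^ng=P_x$. ∎

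**Theorem 1.** *Suppose that $Y$ is $(1,\alpha)$-smooth and $f:\Omega\to Y$ is Lipschitz. Let $h:\Omega\to Z=\mathcal F(\Omega)$ be the embedding of Lemma 1. For every $n$ and every $(n,\alpha)$-PBA $A$ of $f$, there is $g\in C^{1,\alpha}(Z,Y)$ such that $f=g\circ h$ and*
$$A(u,v)=g(h(u))+Dg(h(u))\,(h(v)-h(u))\qquad(u,v\in\Omega).\tag{7}$$

*Proof.* Since $\Omega$ is bounded, $A$ is a $(1,\alpha)$-PBA with some constant $\kappa$. By Lemma 2 each $E(u,\cdot)$ is Lipschitz, so we may put $P_{h(u)}=\widehat{E(u,\cdot)}$. For $u\ne u'$, condition (b) and Lemma 1 give
$$P_{h(u')}(z)-P_{h(u)}(z)=E(u',u)+\kappa\|u-u'\|^\alpha\lambda(z-h(u)),$$
where $\lambda:Z\to Y$ is linear and $\|\lambda\|\le1$. In view of (a), this is (5) with degree one, $V=Y$ and $K=\kappa$. Add $\widehat f$ to the map given by Lemma 3. ∎

For $n\ge2$, the approximation does not determine the polynomials $P_s$. They have to be constructed so that their differences factor through a smooth space.

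**Theorem 2.** *Let $f:\Omega\to Y$ be Lipschitz, and assume one of the following:*

(A) *$Y$ is isomorphic to a Hilbert space;*

(B) *$Y=L_p$, where $p\ge n+\alpha$ or $p$ is an even integer;*

(C) *$Y=L_p$ with $p\ge2$, and $\dim X=1$.*

*Then an $(n,\alpha)$-PBA $A$ of $f$ is an $(n,\alpha)$-Taylor model if and only if it satisfies $(\mathrm b_n)$. In that case one can take $U=Z=\mathcal F(\Omega)$, with $h$ as in Lemma 1.*

*Proof.* Suppose that (3) holds. Put $R=T^n_{h(u')}g-T^n_{h(u)}g$ and $\Delta=\operatorname{diam}\{u,u',v,v'\}$. By (4), on the segment $[h(v),h(v')]$ we have
$$\|DR\|\le C\sum_{j=1}^n\|u-u'\|^{n+\alpha-j}\Delta^{j-1}\le C\|u-u'\|^\alpha\Delta^{n-1}.$$
Since $\square A=R(h(v'))-R(h(v))$, condition $(\mathrm b_n)$ follows.

Conversely, assume $(\mathrm b_n)$. Theorem 1 covers $n=1$, so let $n\ge2$. We may assume that $X$ is Euclidean, since changing its norm only renorms $\mathcal F(\Omega)$.

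*Step 1: decomposition of $E$.* Choose a lattice $\mathbb L\subset X$ and smooth functions $\psi,\zeta,\rho:X\to[0,1]$ such that:

- $\psi$ is supported in $\{\|x\|\le1/4\}$, and $\sum_{a\in\mathbb L}\psi(x-a)=1$;
- $\zeta$ is supported in $\{1\le\|x\|\le4\}$, and $\sum_{k\in\mathbb Z}\zeta(2^{-k}x)=1$ for $x\ne0$;
- $\rho$ is supported in $\{1/2\le\|x\|\le6\}$, and equals $1$ on $\{3/4\le\|x\|\le5\}$.

Let $I=(r,x)$ range over the pairs with $r\in2^{\mathbb Z}$, $r\le\operatorname{diam}\Omega$ and $x\in r\mathbb L$. Define
$$\rho_I(v)=r\rho\Big(\frac{v-x}r\Big),\qquad W_I(u,v)=\psi\Big(\frac{u-x}r\Big)\zeta\Big(\frac{v-u}r\Big),\qquad e_{I,u}(v)=r^{1-n}W_I(u,v)E(u,v),$$
and put $\mathcal I(u)=\{I:\|u-x\|\le r/4\}$. This set has at most $C$ elements for each $r$. If $e_{I,u}(v)\ne0$, then $I\in\mathcal I(u)$ and $\rho_I(v)=r$. Hence
$$E(u,v)=\sum_{I\in\mathcal I(u)}\rho_I(v)^{n-1}e_{I,u}(v).\tag{8}$$
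If $I\in\mathcal I(u)$ and $\rho_I(v)\ne0$, then $r/4\le\|v-u\|\le7r$. So, for given $u$ and $v$, there are at most $C$ such indices.

We claim that
$$\operatorname{Lip}e_{I,u}\le Cr^\alpha,\qquad\operatorname{Lip}(e_{I,u'}-e_{I,u})\le C\delta^\alpha,\qquad\text{where }\delta=\|u-u'\|.\tag{9}$$
The first bound implies the second when $\delta\ge r$, so we may assume $\delta<r$. By convexity it suffices to check the bounds locally. Both functions vanish where $\|v-u\|>5r$, so we need only consider $v,v'\in\mathbb B_{6r}(u)$. Smoothness of $W_I$, Lemma 2, (a) and $(\mathrm b_n)$ give the following bounds, up to a factor $C$.

| | value | difference in $u$ | difference in $v$ | mixed difference |
|---|---|---|---|---|
| $W_I$ | $1$ | $\delta/r$ | $\lVert v-v'\rVert/r$ | $\delta\lVert v-v'\rVert/r^2$ |
| $E$ | $r^{n+\alpha}$ | $\delta^\alpha r^n$ | $r^{n-1+\alpha}\lVert v-v'\rVert$ | $\delta^\alpha r^{n-1}\lVert v-v'\rVert$ |

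The product rule for differences and the inequality $\delta r^{\alpha-1}\le\delta^\alpha$ now prove (9).

*Step 2: the polynomials.* Put
$$P_{h(u)}=\sum_{I\in\mathcal I(u)}(\widehat\rho_I)^{n-1}\,\widehat e_{I,u}.$$
For $I\in\mathcal I(u)$ we have $\rho_I(u)=0$ and $e_{I,u}(u)=0$. Each term is therefore an $n$-homogeneous polynomial in $z-h(u)$, of norm at most $Cr^\alpha$. The series converges, and $P_{h(u)}(h(v))=E(u,v)$ by (8).

Let $Y(\ell_2)$ be the space of families $(y_I)$ in $Y$ with norm $(\sum\|y_I\|^2)^{1/2}$ in case (A), and $\|(\sum|y_I|^2)^{1/2}\|_p$ in the other cases. Put $V=\ell_2\oplus Y(\ell_2)$. Since $n\ge2$, the Cauchy–Schwarz inequality shows that
$$H\big((a_I),(y_I)\big)=\sum_Ia_I^{n-1}y_I$$
is a continuous $n$-homogeneous polynomial from $V$ to $Y$.

Fix $u\ne u'$. Let $\Theta:\Omega\to V$ have coordinates $\rho_I$ and $\delta^{-\alpha}(e_{I,u'}-e_{I,u})$ for $I\in\mathcal I(u)\cup\mathcal I(u')$, and zero coordinates otherwise. Each value of $\Theta$ has at most $C$ nonzero coordinates. Hence (9) gives $\operatorname{Lip}\Theta\le C_1$, with $C_1$ independent of $u$ and $u'$.

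A nonzero coordinate of $\Theta(u)$ has $I\in\mathcal I(u')$ and $r\le4\delta$. For such $I$ we have $\rho_I(u)\le4\delta$, $e_{I,u}(u)=0$ and $\|e_{I,u'}(u)\|\le Cr^\alpha\delta$. Thus $\|\Theta(u)\|\le C\delta$.

By uniqueness in Lemma 1, $\widehat\Theta$ can be computed coordinatewise, so
$$P_{h(u')}-P_{h(u)}=\delta^\alpha H\circ\widehat\Theta.$$
This is (5), with $\lambda=D\widehat\Theta/C_1$ and $R(w)=\delta^\alpha H(\Theta(u)+C_1w)$. Indeed, $\|D^jR(0)\|\le C\delta^{\alpha+n-j}$.

*Step 3: extension.* In case (A), $V$ is isomorphic to a Hilbert space. In case (B), Khintchine's inequality embeds it isomorphically in $L_p(0,1)$. In both cases Lemma 3 applies, and adding $\widehat f$ gives (3).

In case (C), choose an even integer $m>p$, and let $p'$ and $m'$ be the conjugate exponents. The space $V^*$ embeds in $L_{p'}(0,1)$. The latter embeds in $L_{m'}(0,1)$, because $1<m'<p'\le2$ [20, Section 6.4]. Since $V$ is reflexive, duality gives a bounded linear surjection $Q:L_m(0,1)\to V$.

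By the Bartle–Graves theorem, $Q$ has a continuous right inverse $\beta$ with $\|\beta(w)\|\le C\|w\|$. Also, a Lipschitz curve in a reflexive space is the integral of its derivative. For both facts see [21, Chapters 1 and 5]. Since $\Omega$ is an interval, we can put $\Theta_1(v)=\int_u^v\beta(\Theta'(t))\,dt$. Then $\operatorname{Lip}\Theta_1\le C_2$ and $\Theta=\Theta(u)+Q\Theta_1$.

Consequently (5) holds for the $(n,\alpha)$-smooth space $L_m(0,1)$, with $\lambda=D\widehat\Theta_1/C_2$ and $R(w)=\delta^\alpha H(\Theta(u)+C_2Qw)$. We conclude as before. ∎

## 4. Application to the Extended Newton-type Method

Recall that $\Gamma$ is *Lipschitz-like* on $\mathbb B_b(\bar y)$ relative to $\mathbb B_a(\bar x)$, with constant $M$, if
$$\operatorname{dist}(x,\Gamma(y'))\le M\|y-y'\|\quad\text{whenever }y,y'\in\mathbb B_b(\bar y)\text{ and }x\in\Gamma(y)\cap\mathbb B_a(\bar x).$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $F$ have closed graph. Define $\widetilde F(h(x))=F(x)$ for $x\in\Omega$, and $\widetilde F(z)=\varnothing$ for $z\notin h(\Omega)$. Then $\widetilde F$ has closed graph, and the following hold.*

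(i) *A sequence $(x_k)$ in $\Omega$ is generated by (2) if and only if $(h(x_k))$ is generated, with the same $\eta$, by the Gauss–Newton-type method for $0\in g(z)+\widetilde F(z)$.*

(ii) *For $\bar x\in\Omega$, the mapping $(f+F)^{-1}$ is Lipschitz-like on $\mathbb B_b(\bar y)$ relative to $\mathbb B_a(\bar x)$ if and only if $(g+\widetilde F)^{-1}$ is so relative to $\mathbb B_a(h(\bar x))$, with the same constant.*

*Proof.* The graph is closed because $\Omega$ is compact and $h$ is isometric. By (7), the solutions of
$$0\in g(h(u))+Dg(h(u))(z-h(u))+\widetilde F(z)$$
are exactly the points $h(u+d)$ with $d\in\mathcal M(u)$. Since $\|h(u+d)-h(u)\|=\|d\|$, assertion (i) follows. Assertion (ii) follows from the identity $(g+\widetilde F)^{-1}=h\circ(f+F)^{-1}$. ∎

**Remark 2.** In the same way, Theorem 2 identifies (2), under $(\mathrm b_n)$, with the method based on the Taylor polynomial of degree $n$ of a $C^{n,\alpha}$ map. These identifications transfer theorems on smooth generalized equations that allow arbitrary Banach spaces and closed-graph mappings. They do not transfer theorems that require the domain of the set-valued part to have interior, and they do not make the subproblems cheaper.

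## 5. Counterexamples

All our examples come from one family. For $k\ge1$ and $1\le i\le N_k$, put
$$N_k=2^k,\qquad r_k=4^{-k},\qquad\delta_k=2^{-4k^2},\qquad s_{k,i}=r_k+2(i-1)\delta_k,$$
$$\tau_{k,i}(u)=\max\{0,\ \delta_k-|u-s_{k,i}-\delta_k|\}.$$
The sets $\{\tau_{k,i}>0\}\subset[r_k,2r_k]$ are pairwise disjoint.

**Example 1.** Let $f:[-1,1]\to Y$ be Lipschitz, and let $c^k_{ij}\in Y$ have norm at most $1$. Define
$$A(u,v)=f(v)+\sum_{k\ge1}r_k^{n-1}\sum_{i,j=1}^{N_k}\tau_{k,i}(u)^\alpha\,\tau_{k,j}(-v)\,c^k_{ij}.\tag{10}$$
Then $A$ satisfies $(\mathrm b_n)$ and is an $(m,\alpha)$-PBA of $f$ for every $m\ge1$.

Indeed, at most one term of the sum is nonzero at a given $(u,v)$. If it has level $k$, then $|u-v|\ge r_k$ and $\|E(u,v)\|\le\delta_k\le C_mr_k^{m+\alpha}$. This gives (a). In $\square A$ at most four terms are nonzero. A nonzero term of level $k$ has norm at most $r_k^{n-1}|u-u'|^\alpha|v-v'|$, and it forces $\operatorname{diam}\{u,u',v,v'\}\ge r_k$. This gives $(\mathrm b_n)$, and hence (b).

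**Remark 3.** Take $n=1$, $Y=\mathbb R$ and $c_{ij}^k=1$ in (10). There are quadruples of arbitrarily small diameter with $|\square A|=|u-u'|^\alpha|v-v'|\neq0$. Thus, for every $m\ge2$, this is an $(m,\alpha)$-PBA that violates $(\mathrm b_m)$ and is not an $(m,\alpha)$-Taylor model.

For the next two lemmas, suppose that (10) is an $(n,\alpha)$-Taylor model on some neighborhood of $0$. Rescale the norm of $Z$ so that $\operatorname{Lip}h\le1$. We take $k$ large and omit it from the notation. Constants may depend on $g$ but not on $k,i,j$, and $o(1)$ tends to zero as $k\to\infty$, uniformly in $i$ and $j$. Put
$$z_i=h(s_i),\quad z_i'=h(s_i+\delta),\quad\zeta_j=h(-s_j),\quad\zeta_j'=h(-s_j-\delta),$$
$$y_i=\frac{z_i'-z_i}\delta,\qquad w_j=\frac{\zeta_j'-\zeta_j}\delta,\qquad\omega=\frac{\zeta_1-z_1}{2r}.$$
The points in the first line lie in $\mathbb B_{2r}(h(0))$, and the vectors in the second have norm at most $1$. Define
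$$\gamma(z)=\frac{2^{n-1}}{(n-1)!}D^{n-1}g(z)[\omega]^{n-1}.$$
Then $[D\gamma]_\alpha\le C$, and $\gamma=g$ when $n=1$.

**Lemma 4.** *We have*
$$(D\gamma(z_i')-D\gamma(z_i))w_j=\delta^\alpha(c_{ij}+o(1)),\qquad(D\gamma(\zeta_j')-D\gamma(\zeta_j))y_i=\delta^\alpha o(1).\tag{11}$$

*Proof.* Let $R=T^n_{z_i'}g-T^n_{z_i}g$. By (3) and (10),
$$R(\zeta_j')-R(\zeta_j)=r^{n-1}\delta^{1+\alpha}c_{ij}.$$
For $\zeta\in[\zeta_j,\zeta_j']$ we have $\zeta-z_i=2r\omega+O(N\delta)$. Expand $DR(\zeta)$ about $z_i$ and use (4). The terms involving $D^mR(z_i)$ with $m<n$ are $O(r^{n-1}\delta^\alpha\cdot\delta/r)$. Since $D^nR=D^ng(z_i')-D^ng(z_i)$, we obtain
$$DR(\zeta)=r^{n-1}\big(D\gamma(z_i')-D\gamma(z_i)+O(\delta^\alpha N\delta/r)\big).$$
As $N\delta/r\to0$, integration along the segment proves the first formula.

For the second, exchange the two segments. This replaces $\omega$ by $-\omega$, and the corresponding mixed difference of (10) is zero. ∎

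The first formula already restricts the intermediate space.

**Proposition 1.** *For every $n$ and $\alpha$ there is a real-valued $(n,\alpha)$-Taylor model on $[-1,1]$ such that, in every representation (3), the space $Z$ contains the spaces $\ell_1^k$ with uniformly bounded distortion. In particular, $Z$ is not superreflexive.*

*Proof.* Take $f=0$. Choose $c^k_{ij}=\pm1$ so that $(c^k_{ij})_{j\le k}$ runs through all $2^k$ sign vectors as $i$ varies. By Theorem 2, (10) is a Taylor model. In any representation, the functionals $\delta^{-\alpha}(D\gamma(z_i')-D\gamma(z_i))$ have norm at most $C$. Choosing $i$ to match the signs of given scalars $a_j$, we obtain from (11), for large $k$,
$$\frac1{2C}\sum_{j\le k}|a_j|\le\Big\|\sum_{j\le k}a_jw_j\Big\|\le\sum_{j\le k}|a_j|.\qquad∎$$

The two formulas in (11) assign different values to a mixed derivative of $\gamma$ in the directions $y_i$ and $w_j$, at two different places. The next lemma shows that, for suitable targets, an average of these derivatives is almost independent of the place.

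Let $1\le p<q:=\min\{2,n+\alpha\}$, and define $\mu$ by
$$\mu^{1+\alpha}=N^{1/q-1/p}.$$
Then $\mu\ge N^{-1/2}$, and $\mu\to0$ exponentially in $k$. Below, $\varepsilon_j$ and $\varepsilon_j'$ are independent uniform random signs.

**Lemma 5.** *Let $L:Y\to\ell_p^N$ be linear with $\|L\|\le1$, put $(\phi_j)=L\gamma$, and let $x_1,\dots,x_N$ lie in the unit ball of $Z$. For $0<t\le2r$ and $a=tN^{-1/q}$, define*
$$b(z)=\frac1N\sum_jD\phi_j(z)x_j,\qquad G_t(z)=\frac1{aN}\,\mathbb E\sum_j\varepsilon_j\,\phi_j\Big(z+a\sum_l\varepsilon_lx_l\Big).$$
*If $z,z',z''\in\mathbb B_{2r}(h(0))$ and $\|z''-z'\|\le\delta$, then*
$$\big|DG_{\mu\delta}(z)(z''-z')-(b(z'')-b(z'))\big|\le Ck^2\mu^\alpha\delta^\alpha.\tag{12}$$

*Proof.* All points used below lie within $CrN=C2^{-k}$ of $h(0)$, so they belong to $U$ for large $k$. We first show that
$$[DG_t]_\alpha\le C\mu^{1+\alpha}/t,\qquad|G_t-b|\le Ct^\alpha.\tag{13}$$
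A sign vector has norm $N^{1-1/p}$ as a functional on $\ell_p^N$. Hence $[DG_t]_\alpha\le C/(aN^{1/p})$, which is the first bound.

For the second, fix $j$. Write $\mathcal P_l\phi(z)=\frac12(\phi(z+ax_l)+\phi(z-ax_l))$ and $\mathcal P=\prod_{l\ne j}\mathcal P_l$. Averaging over $\varepsilon_j$ gives
$$\frac1a\,\mathbb E\,\varepsilon_j\phi_j\Big(z+a\sum_l\varepsilon_lx_l\Big)=D(\mathcal P\phi_j)(z)x_j+O(a^\alpha).$$
It therefore suffices to prove
$$|D(\mathcal P\phi_j-\phi_j)(z)x_j|\le Ct^\alpha.\tag{14}$$
By telescoping, $\mathcal P-\mathrm{Id}$ is a sum of $N-1$ operators, each of which is some $\mathcal P_l-\mathrm{Id}$ composed with an average of translations.

Suppose that $n=1$, so that $q=1+\alpha$. Then $\Psi=\mathcal P\phi_j-\phi_j$ satisfies $|\Psi|\le CNa^{1+\alpha}=Ct^{1+\alpha}$ and $[D\Psi]_\alpha\le C$. Comparing $D\Psi(z)x_j$ with the difference quotient of step $t$ gives (14).

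Suppose that $n\ge2$, so that $q=2$. By the definition of $\gamma$, we have $\phi_j=D\Gamma(\cdot)\omega$ for a scalar function $\Gamma$ with $[D^2\Gamma]_\alpha\le C$. Moreover,
$$(\mathcal P_l\Gamma-\Gamma)(z)=\frac12\int_{-a}^a(a-|s|)\,D^2\Gamma(z+sx_l)[x_l,x_l]\,ds.$$
Hence $\Psi=\mathcal P\Gamma-\Gamma$ satisfies $[\Psi]_\alpha\le CNa^2=Ct^2$ and $[D^2\Psi]_\alpha\le C$. It follows that
$$D^2\Psi(z)[\omega,x_j]=\frac{\Psi(z+t\omega+tx_j)-\Psi(z+t\omega)-\Psi(z+tx_j)+\Psi(z)}{t^2}+O(t^\alpha)=O(t^\alpha).$$
This is (14), and (13) is proved.

Now let $t\le r$, and compare the derivative of $G_t-G_{2t}$ with its difference quotients of step $t/\mu$. By (13),
$$\|DG_t-DG_{2t}\|\le C\Big(\frac{t^\alpha}{t/\mu}+\frac{\mu^{1+\alpha}}t\Big(\frac t\mu\Big)^\alpha\Big)\le C\mu t^{\alpha-1}.\tag{15}$$
Take $t=\mu\delta$, and choose $m$ with $r\le2^mt<2r$. Then $m\le Ck^2$. By (13), the oscillation of $DG_{2^mt}$ on $\mathbb B_{2r}(h(0))$ is at most $C\mu r^{\alpha-1}\le C\mu t^{\alpha-1}$. Summing (15) over $t,2t,\dots,2^{m-1}t$ shows that the oscillation of $DG_t$ on this ball is at most
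$$Ck^2\mu t^{\alpha-1}=Ck^2\mu^\alpha\delta^{\alpha-1}.$$
The mean value theorem on $[z',z'']$ and the bound $|G_t-b|\le C\mu^\alpha\delta^\alpha$ give (12). ∎

**Theorem 3.** *Let $Y=L_p$ with $1\le p<\min\{2,n+\alpha\}$. Let $\Omega$ be the closed unit ball of any nonzero normed space $X$, and let $f:\Omega\to Y$ be Lipschitz. Then there is a map $A$ that satisfies $(\mathrm b_n)$ and is an $(m,\alpha)$-PBA of $f$ for every $m$, but is not an $(n,\alpha)$-Taylor model on any neighborhood of $0$.*

*Proof.* First let $X=\mathbb R$. In (10), take the $c^k_{ij}$ to be disjointly supported unit vectors. Choose norming functionals with the same supports. They are biorthogonal to these vectors and define a norm-one operator from $Y$ to $\ell_p$.

Suppose that $A$ is a Taylor model near $0$, and let $\gamma_{ij}$ be the corresponding coordinates of $\gamma$ at level $k$. With $a=\mu\delta N^{-1/q}$, consider the number
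$$\Xi=\frac1{a^2N^2}\,\mathbb E\sum_{i,j}\varepsilon_i\varepsilon_j'\,\gamma_{ij}\Big(h(0)+a\sum_l\varepsilon_ly_l+a\sum_l\varepsilon_l'w_l\Big).$$
We evaluate it by rows and by columns.

Fix $i$, and apply Lemma 5 with $\phi_j=\gamma_{ij}$ and $x_j=w_j$. Write $G^i$ for the resulting function $G_{\mu\delta}$. The first formula in (11) gives $b(z_i')-b(z_i)=\delta^\alpha(1+o(1))$. Since $k^2\mu^\alpha\to0$, estimate (12) yields
$$DG^i(z)y_i=\delta^{\alpha-1}(1+o(1))\quad\text{uniformly for }z\in\mathbb B_{2r}(h(0)).$$
On the other hand,
$$\Xi=\frac1N\sum_i\frac1a\,\mathbb E\,\varepsilon_iG^i\Big(h(0)+a\sum_l\varepsilon_ly_l\Big).$$
The $i$th summand is an average of values $DG^i(z)y_i$ with $\|z-h(0)\|\le aN\le r$. Therefore $\Xi=\delta^{\alpha-1}(1+o(1))$.

Now fix $j$, and apply Lemma 5 to the column $(\gamma_{ij})_i$, the vectors $y_i$, and the points $\zeta_j,\zeta_j'$. The same argument, using the second formula in (11), gives $\Xi=\delta^{\alpha-1}o(1)$. For large $k$ the two evaluations contradict each other.

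For general $X$, let $E$ be the remainder just constructed and let $x^*\in X^*$ have norm one. The map $A(u,v)=f(v)+E(x^*u,x^*v)$ inherits $(\mathrm b_n)$ and condition (a) of every order. A Taylor representation of it would restrict to one on a line through $0$ on which $x^*\ne0$, which is impossible. ∎

## 6. Concluding Remarks

For Lipschitz maps on compact convex sets in finite dimensions, with values in a Hilbert space, the axioms of point-based approximation describe nothing beyond linearizations of smooth outer maps. Condition $(\mathrm b_n)$ is exactly what must be added to obtain Taylor polynomials of degree $n$ of $C^{n,\alpha}$ maps.

For $L_p$ targets the axioms can be strictly more general. When $n=1$ or $\dim X=1$, Theorems 2 and 3 show that (a) and $(\mathrm b_n)$ characterize the $(n,\alpha)$-Taylor models of Lipschitz maps if and only if
$$p\ge\min\{2,n+\alpha\}.$$
For Robinson's original definition, where $n=\alpha=1$, this condition reads $p\ge2$.

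We have not decided the case in which $n\ge2$, $\dim X\ge2$ and $2<p<n+\alpha$ with $p$ not an even integer. The positive results also leave infinite-dimensional domains open, even for real-valued functions on a Hilbert space.
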